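# A Short Proof of the Path Theorem for the Stationary Point Problem on an Unbounded Pointed Polyhedron

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** For a continuously differentiable function on an unbounded pointed polyhedron, and under a regular value assumption, Dai, van der Laan, Talman and Yamamoto constructed a path from an arbitrary starting point to either a stationary point or infinity. They also gave conditions that exclude the second outcome. We give a short proof of this theorem, for the same path and under the same assumptions. One explicit map places their primal-dual manifold in $R^{n+1}$, between a hyperplane and the graph of a continuous function. The path leaves the hyperplane and cannot return to it, and it reaches the graph exactly when it finds a stationary point. No incidence relations between cells have to be determined. We also cover the Cartesian product case and the affine copositive plus case, the latter without a theorem of the alternative.

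## 1. Introduction

Consider an unbounded polyhedron
$$K=\{x\in R^n \mid a_i^Tx\le b_i,\ i=1,\dots,m\}$$
that is pointed, meaning that it has a vertex, and a function $f:K\to R^n$. For a point $x$ of a closed convex set $L$, write
$$N(x,L)=\{y\mid y^T(u-x)\le0\ \text{ for all } u\in L\}$$
for the normal cone. A point $x\in K$ is *stationary* if $-f(x)\in N(x,K)$.

Given a nonstationary starting point $w\in K$, Dai, van der Laan, Talman and Yamamoto [DLTY] define a union $M$ of $(n+1)$-dimensional polyhedra in $K\times R^n$. They study the connected component $S$ of $(w,-f(w))$ in the solution set of
$$f(x)+y=0,\qquad (x,y)\in M.$$
Their main result assumes that $f$ is $C^1$ and that zero is a regular value of this system. It says that $S$ is a path which either ends at a stationary point or is unbounded, and that a condition on $f$ along recession directions of $K$ makes $S$ bounded. Most of their proof consists in showing that $M$ is a subdivided manifold and finding its boundary. For this they generalize the theory of primal-dual pairs of [KY1], subdivide both $K$ and $R^n$, count the cells on each facet, and sort the boundary facets into six families.

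We replace these steps by one observation. Exhaust $K$ by polytopes $K(t)=\{x\in K\mid\tau(x)\le t\}$ that grow from $K(0)=\{w\}$. For a suitable piecewise linear $\tau$, the map
$$\Phi(x,y)=(x+y,\ \tau(x))$$
is injective on $M$, because $x$ is the projection of $x+y$ on $K(\tau(x))$. If $\rho(z)$ denotes the value of $\tau$ at the projection of $z$ on $K$, then
$$\{(z,t)\mid 0\le t<\rho(z)\}\ \subset\ \Phi(M)\ \subset\ \{(z,t)\mid 0\le t\le\rho(z)\}.$$
On the floor $t=0$ we have $x=w$, and on the roof $t=\rho(z)$ we have $y\in N(x,K)$. This identifies the boundary. The count of cells on a facet becomes the fact that a hyperplane has two sides. Besides elementary facts about polyhedra and projections, the proof uses only the implicit function theorem and the classification of one-dimensional manifolds.

The ingredients have a history. The coordinate $x+y$ is due to Minty [M], and for a fixed polyhedron it gives the normal manifold of Robinson [R]. Cao and Ferris [CF] follow a path on that manifold to solve affine problems, including copositive plus ones. Eaves [E1] combined expanding truncations of the orthant with Browder's fixed point theorem, an approach that yields connected sets rather than paths. It is also familiar to view paths such as those of [TY] and [DT] as stationary points on expanding sets. Homotopy interpretations of other variable dimension algorithms appear in [LT], [KY1] and [KY2]. Our contribution is the embedding of the manifold of [DLTY], together with the description of its image that makes the combinatorial analysis unnecessary.

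Section 2 proves the path-following lemma that we need, and section 3 constructs the embedding. Section 4 deduces the path theorem and its simplicial version. Sections 5, 6 and 7 treat the convergence condition, Cartesian products and affine functions. Section 8 is a supplement on continuous functions, for which we obtain a connected set without any regularity assumption. Statement numbers in [DLTY] refer to the discussion paper version.

## 2. A Basic Lemma for Path Following

A function on a polyhedron $B$ is $C^1$ if it has a continuously differentiable extension to a neighborhood of $B$. We call zero a *regular value* of a $C^1$ function $H:B\to R^n$ if, for every zero $p$ of $H$ and every face of $B$ containing $p$, the derivative of $H$ at $p$ maps the linear space parallel to that face onto $R^n$. This is the notion used in [DLTY]. Faces are always nonempty, and $B$ is a face of itself.

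The next lemma is an elementary case of the standard path-following principle (see [E2] for the piecewise linear version). The polyhedra in it need not meet face to face.

**LEMMA 2.1.** Let $D\subset R^{n+1}$ be the union of a locally finite family of $(n+1)$-dimensional polyhedra with disjoint interiors. Let $H:D\to R^n$ be $C^1$ on each of them, with zero as a regular value. Then $H^{-1}(0)$ is a piecewise $C^1$ one-dimensional manifold with boundary. Its end points are exactly the zeros on the topological boundary of $D$.

**Proof.** Let $p$ be a zero and $B$ a member of the family containing $p$. By regularity, $p$ lies in no face of dimension less than $n$. Hence, near $p$, the set $B$ is either the whole space or a half-space with $p$ on its bounding hyperplane.

By the implicit function theorem, the zeros near $p$ of an extension of $H|_B$ form a $C^1$ arc through $p$. In the half-space case the derivative is nonsingular along the hyperplane, so the arc crosses the hyperplane transversally. Exactly one half of the arc then lies in $B$.

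Since interiors are disjoint, the members containing $p$ consist, near $p$, of the whole space, of two opposite half-spaces, or of a single half-space. In the first two cases $p$ is interior to $D$, and two half-arcs of zeros leave $p$. In the third case $p$ is on the boundary of $D$, and one half-arc leaves $p$. //

We shall also use the following classification [G]: a connected one-dimensional manifold in Euclidean space that has an end point is homeomorphic to $[0,1]$ or to $[0,1)$.

## 3. Construction of the Embedding

Let $C=\{r\mid a_i^Tr\le0 \text{ for all } i\}$ be the recession cone of $K$. Fix any vector $h$ with
$$h^Tr>0\quad\text{for all } r\in C\setminus\{0\}.\tag{3.1}$$
Since $K$ is pointed, the choice $h=-\sum_i\gamma_ia_i$ with all $\gamma_i>0$, made in [DLTY], has this property. Fix $w\in K$ and a number $h_0$ exceeding the values of $h^Tx$ at $w$ and at all vertices of $K$. After a translation and a rescaling of $h$ we may assume
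$$w=0,\qquad h_0=1.$$
In particular, all $b_i\ge0$.

For a face $F$ of $K$, let $F^-$, $F^0$ and $F^+$ be the parts of $F$ where $h^Tx\le1$, $h^Tx=1$ and $h^Tx\ge1$. The last two are nonempty exactly when $F$ is unbounded. Let $I(F)$ index the constraints that are active on all of $F$, and let $F^*$ be the cone generated by the $a_i$, $i\in I(F)$. Recall that $\dim F+\dim F^*=n$, and that $F^*\subset N(x,K)$ for $x\in F$, with equality for $x$ in the relative interior $\operatorname{ri}F$. Finally, let $\langle h\rangle=\{\alpha h\mid\alpha\ge0\}$, and let $wG$ be the convex hull of $w$ and a set $G$.

The set $M$ of [DLTY] is the union of the following finitely many *cells*:
$$\begin{array}{ll}
wF^-\times F^*, & w\notin F,\\
wF^0\times(F^*+\langle h\rangle), & F\text{ unbounded},\\
F^+\times(F^*+\langle h\rangle), & F\text{ unbounded}.
\end{array}\tag{3.2}$$

Let $\tau(x)$ be the largest of the linear functions $h^Tx$ and $a_i^Tx/b_i$, where $i$ runs over the indices with $b_i>0$. Put $K(t)=\{x\in K\mid\tau(x)\le t\}$. Reading off the inequalities gives
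$$K(t)=\begin{cases}tK^-&\text{if } 0<t\le1,\\ \{x\in K\mid h^Tx\le t\}&\text{if } t\ge1.\end{cases}\tag{3.3}$$
By (3.1) these sets are polytopes, and $K(0)=\{r\in C\mid h^Tr\le0\}=\{w\}$. Thus $\tau>0$ on $K\setminus\{w\}$.

**LEMMA 3.1.** The cells have dimension $n+1$ and disjoint relative interiors, and $\tau(x)$ is linear on each of them.

**Proof.** Let $F$ be a face of dimension $k$. It contains a vertex of $K$, at which $h^Tx<1$. If $F$ is unbounded, it also contains points with $h^Tx>1$, so $h$ is not in the span of $F^*$. Therefore the sets $F^-,F^0,F^+$, when nonempty, have dimensions $k,k-1,k$. Their relative interiors are the parts of $\operatorname{ri}F$ where $h^Tx<1$, $h^Tx=1$, $h^Tx>1$. As $F$ varies, all these relative interiors are disjoint.

On $F^+$ we have $\tau(x)=h^Tx$. Now let $G$ be $F^0$, or $F^-$ with $w\notin F$. In the latter case $b_i>0$ for some $i\in I(F)$. In both cases one of the functions defining $\tau$ equals $1$ on $G$, while the others are at most $1$. Hence $\tau$ agrees with this function on $wG$, we have $\dim wG=\dim G+1$, and
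$$\operatorname{ri}(wG)=\{x\in K\mid 0<\tau(x)<1,\ x/\tau(x)\in\operatorname{ri}G\}.$$
So the first factors in (3.2) have disjoint relative interiors. A cell of the first type has dimension $(k+1)+(n-k)$, and the others have dimension $k+(n-k+1)$. //

**LEMMA 3.2.**

(1) If $(x,y)\in M$ and $t=\tau(x)$, then $y\in N(x,K(t))$.

(2) If $t>0$, $x\in K(t)$ and $y\in N(x,K(t))\setminus N(x,K)$, then $\tau(x)=t$ and $(x,y)\in M$.

**Proof.** (1) In a cell of the first two types, $x=tp$ with $p$ in $F^-$ or $F^0$, and $y\in N(p,K^-)$. Scaling by $t$ gives the claim. In a cell of the third type, $t=h^Tx\ge1$, so $N(x,K(t))$ contains both $F^*$ and $h$.

(2) If $\tau(x)<t$, then $K(t)$ and $K$ coincide near $x$ and have the same normal cone there. Hence $\tau(x)=t$. Put $p=x/\min(t,1)$, and let $F$ be the face of $K$ with $p\in\operatorname{ri}F$. The normal cone of a polyhedron is generated by its active constraints, so (3.3) leaves three cases.

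- If $t\le1$ and $h^Tp<1$, then $x\in wF^-$ and $y\in F^*$. Here $\tau(p)=1$ forces $a_i^Tp=b_i>0$ for some $i$, so $w\notin F$.
- If $t\le1$ and $h^Tp=1$, then $x\in wF^0$ and $y\in F^*+\langle h\rangle$.
- If $t>1$, then $h^Tx=t$, so $x\in F^+$ and $y\in F^*+\langle h\rangle$. //

Let $P_L(z)$ be the point of a nonempty closed convex set $L$ nearest to $z$. It depends continuously on $z$, and it is the unique $x\in L$ with $z-x\in N(x,L)$. Define
$$\Phi(x,y)=(x+y,\tau(x)),\qquad D=\Phi(M),\qquad \rho(z)=\tau(P_K(z)).$$

**LEMMA 3.3.** The map $\Phi$ is a homeomorphism from $M$ onto $D$. It takes the cells affinely onto $(n+1)$-dimensional polyhedra with disjoint interiors, and
$$\{(z,t)\mid0\le t<\rho(z)\}\subset D\subset\{(z,t)\mid0\le t\le\rho(z)\}.\tag{3.4}$$
For $(x,y)\in M$, the point $\Phi(x,y)$ is on the boundary of $D$ if and only if $x=w$ or $y\in N(x,K)$.

**Proof.** Let $(x,y)\in M$ and $(z,t)=\Phi(x,y)$. Lemma 3.2(1) gives $x=P_{K(t)}(z)$ and $y=z-x$, so $\Phi$ is injective. The statement about cells now follows from Lemma 3.1. In particular $D$ is closed, and $\Phi^{-1}$ is continuous because it is affine on each of finitely many polyhedra.

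If $\rho(z)\le t$, then $P_K(z)$ lies in $K(t)$ and therefore equals $x$. If $P_K(z)=x$, then $\rho(z)=t$. This proves the second inclusion in (3.4), and also
$$t=\rho(z)\iff P_K(z)=x\iff y\in N(x,K).\tag{3.5}$$

Next take any $(z,t)$ with $0<t<\rho(z)$, and put $x=P_{K(t)}(z)$. Then $x\ne P_K(z)$, so Lemma 3.2(2) applies to $y=z-x$ and gives $(z,t)\in D$. Since $D$ is closed, the first inclusion follows.

As $\rho$ is continuous, (3.4) shows that a point $(z,t)$ of $D$ is on its boundary exactly when $t=0$ or $t=\rho(z)$. The former means $x=w$, and the latter is described by (3.5). //

## 4. Path Following

Suppose that $w$ is not stationary, and consider
$$g(x,y)\equiv f(x)+y=0,\qquad(x,y)\in M.\tag{4.1}$$
For $z=-f(w)$ we have $P_K(z)\ne w$, so $\rho(z)>0$. By (3.4), $(z,0)\in D$, which says that $(w,-f(w))\in M$. Let $S$ be the connected component of this point in the solution set of (4.1). We call a point $(x,y)$ of $S$ stationary if $x$ is stationary.

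**THEOREM 4.1.** Let $f$ be $C^1$, let $w$ be nonstationary, and let zero be a regular value of $g$ on every cell. Then $S$ is a piecewise $C^1$ path with end point $(w,-f(w))$, and exactly one of the following holds:

(1) $S$ is bounded and homeomorphic to $[0,1]$, and its other end point is stationary;

(2) $S$ is unbounded and homeomorphic to $[0,1)$, and it contains no stationary point.

**Proof.** Regularity is preserved by affine bijections. By Lemma 3.3 we may therefore apply Lemma 2.1 to $H=g\circ\Phi^{-1}$. It shows that the solutions of (4.1) form a piecewise $C^1$ one-dimensional manifold, whose end points are the solutions with $x=w$ or $y\in N(x,K)$. Since $y=-f(x)$, these are $(w,-f(w))$ and the stationary solutions.

Thus $S$ is homeomorphic to $[0,1]$ or $[0,1)$, with end points as stated. Being closed, $S$ is compact exactly when it is bounded. //

The same proof covers the simplicial path. Take a locally finite triangulation of $K$ in which every first factor in (3.2) is a union of simplices, and let $\bar f$ be the piecewise linear interpolant of $f$. Then $w$ is a vertex, so $\bar f(w)=f(w)$. Split each cell $X\times Y$ into the cells $\sigma\times Y$, where $\sigma\subset X$ is a simplex of the same dimension as $X$. Their images under $\Phi$ form a family as in Lemma 2.1, with the same union $D$. Hence, if zero is a regular value of $\bar f(x)+y$ on these cells, the conclusion of Theorem 4.1 holds for $\bar f$.

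Within one cell this path is a line segment. If $\sigma$ has vertices $v^j$, the segment is given by $x=\sum_j\lambda_jv^j$ and
$$\sum_j\lambda_jf(v^j)+\sum_{i\in I(F)}\mu_ia_i+\alpha h=0,\qquad\sum_j\lambda_j=1,\qquad\lambda,\mu,\alpha\ge0,$$
with $\alpha$ omitted for cells of the first type. These are the linear systems in which the algorithm of [DLTY] pivots. By the proof of Lemma 2.1, at the end of a segment the path either enters a unique further cell or stops at a stationary point of $\bar f$. A bounded path has finitely many segments.

## 5. Convergence Condition

The conditions in this section and the next, and the inner product argument that exploits them, are from [DLTY]. We include the arguments to complete the proof. For $x\in K$ put
$$C(x)=\{r\in C\setminus\{0\}\mid a_i^Tr=0\text{ for all } i \text{ with } a_i^Tx=b_i\}.$$

**LEMMA 5.1.** Let $f$ be continuous and let $(x,y)$ be a nonstationary solution of (4.1) with $x\notin K^-$. Then $-f(x)=\nu+\alpha h$ with $\nu\in N(x,K)$ and $\alpha>0$. Consequently $r^Tf(x)<0$ for all $r\in C(x)$.

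**Proof.** The point lies in a cell of the third type, which gives the representation with $\alpha\ge0$. If $\alpha$ were zero, $x$ would be stationary. For $r\in C(x)$ we have $r^T\nu=0$, so $r^Tf(x)=-\alpha h^Tr<0$. //

**CONDITION 5.2.** For every $x\in K$ outside some bounded set, there is an $r\in C(x)$ with $r^Tf(x)\ge0$.

**THEOREM 5.3** ([DLTY, Lemma 5.3]). Under the assumptions of Theorem 4.1 and Condition 5.2, the path $S$ is bounded and ends at a stationary point.

**Proof.** Otherwise $S$ is unbounded and contains no stationary point. Since $y=-f(x)$ and $f$ is continuous, $x$ is unbounded on $S$. At a point of $S$ with $x$ outside both $K^-$ and the exceptional bounded set, Lemma 5.1 contradicts the condition. //

## 6. The Cartesian Product of a Polytope and a Polyhedron

Let $K=K_1\times K_2$, where $K_1$ is a polytope and $K_2$ is an unbounded pointed polyhedron, and write $f=(f_1,f_2)$. Take $h=(0,h_2)$, where $h_2$ satisfies (3.1) for $K_2$. Then $h$ satisfies (3.1) for $K$, and (3.2) is the family of cells used for this case in [DLTY]. So Theorem 4.1 applies as it stands. Define $C_2(x_2)$ for $K_2$ as $C(x)$ was defined for $K$.

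**CONDITION 6.1.** For every $x_2\in K_2$ outside some bounded set, at least one of the following holds:

(a) $f_1(\cdot,x_2)$ has no stationary point on $K_1$;

(b) for every $x_1\in K_1$ there is an $r_2\in C_2(x_2)$ with $r_2^Tf_2(x_1,x_2)\ge0$.

**THEOREM 6.2** ([DLTY, Theorem 6.4]). Under the assumptions of Theorem 4.1 and Condition 6.1, with $h=(0,h_2)$, the path $S$ is bounded and ends at a stationary point.

**Proof.** Otherwise $S$ is unbounded and contains no stationary point. As $K_1$ is bounded, $S$ has a point with $x\notin K^-$ and with $x_2$ outside the exceptional set. The first block of the equation in Lemma 5.1 gives $-f_1(x)\in N(x_1,K_1)$, so (a) fails. The inequality in that lemma, applied to $r=(0,r_2)$, shows that (b) fails. //

## 7. Linear Stationary Point Problems

Let $f(x)=Qx+q$. The matrix $Q$ is *copositive plus on $C$* if $r^TQr\ge0$ for all $r\in C$, and $(Q+Q^T)r=0$ for those $r\in C$ with $r^TQr=0$. As in Lemke's method [L] and in [DLTY], we examine an unbounded ray of the path. Its direction shows directly that no point of $K$ is stationary.

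**THEOREM 7.1** ([DLTY, Lemma 7.3]). Let $Q$ be copositive plus on $C$, and let the assumptions of Theorem 4.1 hold. If $f$ has a stationary point on $K$, then $S$ is bounded and ends at a stationary point.

**Proof.** Suppose that $S$ is unbounded and contains no stationary point. The zeros of $g$ in a cell form a convex polyhedron, and $S$ is a finite union of such polyhedra. So some cell contains a half-line
$$(x+\beta r,\ -f(x)-\beta Qr),\qquad\beta\ge0,$$
of $S$, with $r\ne0$. This cell must be of the form $F^+\times(F^*+\langle h\rangle)$. Hence $r\in C$, $r$ is orthogonal to $F^*$, and
$$-f(x)=\nu+\alpha h,\qquad -Qr=\nu'+\alpha'h,$$
with $\nu,\nu'\in F^*$ and $\alpha,\alpha'\ge0$. Moreover $\alpha>0$, because $x$ is not stationary.

From $0\le r^TQr=-\alpha'h^Tr$ we get $\alpha'=0$ and $r^TQr=0$. Thus $Q^Tr=-Qr=\nu'\in N(x,K)$, and for every $u\in K$,
$$r^Tf(u)=r^Tf(x)+(Q^Tr)^T(u-x)\le r^Tf(x)=-\alpha h^Tr<0.$$
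Since $u+r\in K$, no point $u$ of $K$ is stationary. //

## 8. Continuous Functions

The preceding sections do not depend on this one. We show that, without differentiability and regularity, $S$ still reaches a stationary point or infinity as a connected set. We use Brouwer's fixed point theorem, with a cut-off argument adapted from Solan and Solan [SS]. We also use the theorem of Šura-Bura [Re]: every neighborhood of a compact component of a locally compact Hausdorff space contains a compact open neighborhood of that component.

**THEOREM 8.1.** Let $f$ be continuous and $w$ nonstationary. Then $S$ is unbounded or contains a stationary point. It contains a stationary point under Condition 5.2, and also under Condition 6.1 with $h=(0,h_2)$.

**Proof.** The map $(z,t)\mapsto P_{K(t)}(z)$ is continuous for $t\ge0$. Indeed, it is the first component of $\Phi^{-1}$ on $D$ and equals $P_K(z)$ where $t\ge\rho(z)$, and these two closed sets cover the half-space by (3.4).

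Let $Z=\{x\in K\mid(x,-f(x))\in M\}$, and let $E$ be the set of stationary points. Both sets are closed. If the first assertion fails, the component of $w$ in $Z$ is compact and misses $E$. It then lies in a compact, relatively open subset $Y$ of $Z$ that misses $E$. Choose $T>\max_Y\tau$ and a continuous function $\theta:K\to[0,T]$ equal to $T$ on $Y$ and to $0$ on $(Z\setminus Y)\cup E$. Brouwer's theorem on the polytope $K(T)$ gives a point
$$x=P_{K(\theta(x))}(x-f(x)).$$
If $\theta(x)=0$, then $x=w\in Y$, which is impossible. So $\theta(x)>0$ and $x\notin E$. Lemma 3.2(2) gives $x\in Z$ and $\tau(x)=\theta(x)$. Hence $x\in Y$ and $\tau(x)=T$, contrary to the choice of $T$.

The second assertion follows because the proofs of Theorems 5.3 and 6.2 use only continuity of $f$ to exclude an unbounded $S$ without stationary points. //
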